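\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\vW}{\mathbf{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\br}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\avg}{avg}

\title[Basins of large average submatrices]{Basins of attraction in the large average submatrix landscape of a Gaussian random matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The alternating search for large average submatrices sends each set of $k$ columns of a matrix to a locally optimal $k\times k$ submatrix. We ask which local optimum it returns most often. For an $n\times n$ Gaussian matrix, with $k\ge2$ fixed and $n\to\infty$, the answer is, with high probability, not the global optimum: polynomially many local optima have larger basins of attraction. We find the exact polynomial exponents of the basin of the global optimum, of the largest basin, and of the number of basins above each intermediate size. Our principal result is a structure theorem. To first order, the optimum with the largest basin is a staircase matrix with explicit step heights. For $k=2$ it attracts a fraction $n^{-(8-4\sqrt3)+o(1)}$ of the starts, against $n^{-(7-4\sqrt2)+o(1)}$ for the global optimum. We also find the exponents of the number of random restarts needed to reach a prescribed average, and to obtain the same output twice.
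\end{abstract}
\maketitle

\section{Introduction}

A standard way to find a large average submatrix of a data matrix is the LAS iteration of Shabalin, Weigman, Perou and Nobel \cite{SWPN}. One picks $k$ columns at random, selects the $k$ rows with the largest sums over them, then selects the best $k$ columns for these rows, and continues until nothing changes. The search is repeated from many starts on the same matrix. The user therefore sees a sample of local optima, each drawn with probability proportional to the size of its basin of attraction.

Bhamidi, Dey and Nobel \cite{BDN} described the local optima when the matrix is $n\times n$ with independent standard Gaussian entries and $k$ is fixed. In units of $h=\sqrt{2\log n/k}$, all entries of the global optimum are close to $\sqrt2$, and all entries of a typical local optimum are close to $1$. The number of local optima is of order $n^k/(\log n)^{(k-1)/2}$, so the average basin contains only polylogarithmically many starts. Gamarnik and Li \cite{GL} proved that a single run stops after a stochastically bounded number of steps, at average $(1+o(1))h$. These results leave open how unequal the basins are, and which optima own the large ones.

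In this paper we ask which local optimum is returned most often, and how often. The obvious candidate is the global optimum. We show that for every fixed $k\ge2$ this guess fails by a power of $n$. The largest basin contains a fraction $n^{-\beta_k+o(1)}$ of the starts, and that of the global optimum a fraction $n^{-\rho_k+o(1)}$, with explicit exponents $\beta_k<\rho_k$. The most attractive optimum is a third kind of submatrix, unlike the two flat ones found in \cite{BDN}. Its rows and columns can be ordered so that its entries descend in explicit steps, from a high corner down to the level $1$. We obtain these facts as the endpoint of a description of the number and the shape of the local optima whose basins have a given polynomial size.

The main difficulty is to bound all basins from above at once. A first moment computation controls the basin of a submatrix in typical surroundings. The largest basin, however, could be produced by exceptional surroundings, in which many runs merge well before they reach their common output. We give each run a weight that depends only on the entries among the rows and columns it visits. We then show, by following many runs through the same matrix, that runs of small weight cannot collect in one basin. This reduces the problem to a computation along a single run.

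\subsection{Outline of the Paper}
Section~\ref{sec:res} states the results and relates them to earlier work. Section~\ref{sec:pre} contains the estimates that are used repeatedly. Large basins are constructed in Section~\ref{sec:con}, and the global optimum is treated in Section~\ref{sec:glob}. The counting and structure theorems are proved in Section~\ref{sec:up}, and the results on restarts in Section~\ref{sec:restart}.

\section{Statement and Discussion of Principal Results}\label{sec:res}

\subsection{Basic Definitions and Notation}
Throughout, $k\ge2$ is fixed and $n\to\infty$. The matrix $\vW$ is $n\times n$ with independent $\mathrm N(0,1)$ entries, $\bar\Phi$ is the standard normal tail, and
\[
h:=\sqrt{2\log n/k},\qquad\text{so that}\qquad \bar\Phi(ah)=n^{-a^2/k+o(1)}\quad(a\ge0).
\]
We write \emph{whp} for ``with probability tending to one''. The statement $X_n=n^{a+o_P(1)}$ means that $\log X_n/\log n\to a$ in probability.

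A \emph{line} is a row or a column. Two lines $u,v$ are \emph{opposite} if one is a row and the other a column, and $w_{uv}$ is then their common entry. For a set $U$ of lines opposite to $v$, put $w(v,U)=\sum_{u\in U}w_{uv}$. For a set $K$ of lines, $\vW_K$ is the family of entries between two lines of $K$. A \emph{block} $\lambda$ is a set of $k$ rows and $k$ columns, and $\avg(\lambda)$ is the average of $\vW_\lambda$.

If $S$ is a set of $k$ rows or of $k$ columns, let $F(S)$ consist of the $k$ opposite lines $v$ with the largest $w(v,S)$. Almost surely there are no ties. A \emph{start} is a set $J$ of $k$ columns, and its \emph{run} is the sequence
\[
S_1=J,\qquad S_{t+1}=F(S_t).
\]
The sum $\sigma_t$ of the entries between $S_t$ and $S_{t+1}$ increases until $S_{t+2}=S_t$. From then on the run alternates between the two sides of a block, its \emph{output}. The outputs are exactly the locally optimal submatrices of \cite{BDN}. The \emph{basin} of $\lambda$ is the set of starts with output $\lambda$, and
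\[
\pi(\lambda):=\binom nk^{-1}\,|\text{basin of }\lambda|.
\]
Thus $\pi$ is the conditional law, given $\vW$, of the output from a uniform start.

All our exponents are trapezoid sums. For a function $g$ of $s\in[0,1]$, set
\[
\br{g}:=\sum_{i=1}^{2k}g\Big(\frac{\lfloor i/2\rfloor}{k}\Big)=g(0)+2\sum_{j=1}^{k-1}g(j/k)+g(1).
\]
In particular $\br1=2k$ and $\br s=k$.

\subsection{The Basin of the Global Optimum}
Let $\lambda^*$ be the block with the largest average.

\begin{thm}\label{thm:glob}
For fixed $k\ge2$ we have $\pi(\lambda^*)=n^{-\rho_k+o_P(1)}$, where
\[
\rho_k:=1+\frac2k\sum_{1\le j<k/\sqrt2}\frac{(k-\sqrt2\,j)^2}{k-j}.
\]
\end{thm}

\subsection{The Number of Large Basins}
For $q\ge1$ define
\[
y_q(s):=\frac{q}{1-s+qs},\qquad \tau(q):=\br{y_q}-2k.
\]
Differentiation gives
\begin{equation}\label{eq:tau}
\tau'(q)=\br{\frac{1-s}{(1-s+qs)^2}},\qquad q\tau'(q)-\tau(q)=2k-\br{s\,y_q^2}.
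\end{equation}
Both expressions equal $k$ at $q=1$ and are strictly decreasing in $q$. The second is positive at $q=2$, because $4s\le(1+s)^2$, and tends to $2k-1-2k\sum_{j=1}^{k-1}1/j<0$ as $q\to\infty$. Let $q_*>2$ be its zero, and put
\[
\beta_k:=\tau'(q_*)=\tau(q_*)/q_*.
\]
For $b\in[\beta_k,k]$ let $q(b)\in[1,q_*]$ solve $\tau'(q)=b$, and put
\[
f(b):=b\,q(b)-\tau(q(b)).
\]
The function $f$ is continuous and increases strictly from $0$ to $k$. Let $B_n(b)$ be the number of blocks with $\pi(\lambda)\ge n^{-b}$.

\begin{thm}[Basin sizes]\label{thm:count}
Fix $k\ge2$.
\begin{enumerate}[\upshape(a)]
\item $\max_\lambda\pi(\lambda)=n^{-\beta_k+o_P(1)}$.
\item For each $b\in(\beta_k,k)$, we have $B_n(b)=n^{f(b)+o_P(1)}$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:rank}
For fixed $k\ge2$ we have $\beta_k+1/q_*\le\rho_k<k$. The number of local optima with a larger basin than the global optimum is $n^{f(\rho_k)+o_P(1)}$, and $f(\rho_k)>0$.
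\end{cor}

\subsection{Structure Theorem for Optima with Large Basins}

\begin{defn}
A listing $v_1,\dots,v_{2k}$ of the lines of a block is \emph{balanced} if each pair $\{v_{2a-1},v_{2a}\}$ consists of a row and a column. Given a function $y$ on $[0,1]$ and $\delta>0$, a block is a \emph{$(y,\delta)$-staircase} if it has a balanced listing such that
\begin{equation}\label{eq:stair}
\big|w_{uv_i}-y(\lfloor i/2\rfloor/k)\,h\big|\le\delta h\quad\text{whenever $u$ precedes $v_i$ and is opposite to it.}
\end{equation}
\end{defn}

The average of such a block is within $\delta h$ of $k^{-1}\br{sy}h$.

\begin{thm}[Structure theorem]\label{thm:str}
Fix $k\ge2$ and $\delta>0$.
\begin{enumerate}[\upshape(a)]
\item Whp every maximizer of $\pi$ is a $(y_{q_*},\delta)$-staircase.
\item For each $b\in(\beta_k,k)$, the proportion of $(y_{q(b)},\delta)$-staircases among the blocks with $\pi(\lambda)\ge n^{-b}$ tends to one in probability.
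\end{enumerate}
\end{thm}

The most attractive optimum therefore has average $(\alpha_k+o_P(1))h$, where $\alpha_k:=k^{-1}\br{sy_{q_*}}$. The equation defining $q_*$ says that its entries have mean square $(2+o_P(1))h^2$, as do those of the global optimum. Since $y_{q_*}$ is not constant, $\alpha_k<\sqrt2$.

\subsection{Random Restarts}
For $1<\alpha<\sqrt2$ define
\begin{equation}\label{eq:R}
R_k(\alpha):=\max_{m\ge0,\ 0<\kappa\le1}\Gamma_\alpha(m,\kappa),\qquad
\Gamma_\alpha(m,\kappa):=\br{\frac{(1-ms)_+^2}{1-s+\kappa s}}-\frac k\kappa\,(m^2-2m\alpha+2).
\end{equation}

\begin{thm}\label{thm:restart}
Fix $k\ge2$, and run the search on $\vW$ from independent uniform starts.
\begin{enumerate}[\upshape(a)]
\item For each $\alpha\in(1,\sqrt2)$,
\[
\pi\{\lambda:\avg(\lambda)\ge\alpha h\}=n^{-R_k(\alpha)+o_P(1)}.
\]
Hence the first output with average at least $\alpha h$ appears after $n^{R_k(\alpha)+o_P(1)}$ starts. If $\alpha\le(4k^2-1)/(3k^2)$, then $R_k(\alpha)=3k^3(\alpha-1)^2/(k^2-1)$.
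\item The first repeated output appears after $n^{\tau(2)/2+o_P(1)}$ starts.
\end{enumerate}
\end{thm}

\noindent{\bf Remarks.} The table gives the constants for $k=2$, and their asymptotics when $k\to\infty$ after $n\to\infty$. The latter follow from $k^{-1}\br g\to2\int_0^1g$. Here $\nu=0.3162\ldots$ is the limit of $1/q_*$, the root in $(0,1)$ of $\log(1/\nu)=(1-\nu)(2-\nu)$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
&k=2&k\to\infty\\\hline
\rho_k&7-4\sqrt2\approx1.343&(3-2\sqrt2)\big(1+2\log(2+\sqrt2)\big)k\approx0.593\,k\\
\beta_k&8-4\sqrt3\approx1.072&2\nu(1-\nu)k\approx0.432\,k\\
\tau(2)/2&5/6&(2\log2-1)k\approx0.386\,k\\
\alpha_k&(1+\sqrt3)/2\approx1.366&2(1-\nu)\approx1.368
\end{array}
\]
For $k=2$, up to permutations, transposition and errors $o_P(h)$, the global optimum and the most attractive optimum are respectively
\[
h\begin{pmatrix}\sqrt2&\sqrt2\\\sqrt2&\sqrt2\end{pmatrix}
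\qquad\text{and}\qquad
h\begin{pmatrix}\sqrt3&1\\\sqrt3&1\end{pmatrix}.
\]
In this case $f(\rho_2)=1$, so $n^{1+o_P(1)}$ optima are returned more often than the best one.

\subsection{Discussion}

\subsubsection{Why a staircase}
The following picture is informal, but it guides the proofs. A line enters a run when its sum over the current set reaches about $kh$. A block captures a run a few lines at a time, and the lines already captured help the next ones over this threshold. Late in the process a small excess over $h$ is enough, and the global optimum supplies more than is needed. The rarity of a block is governed by the sum of the squares of its entries. A block of the same rarity therefore does better by placing its large entries on the lines that enter first.

\subsubsection{Height and basin size}
Numerical studies of other random landscapes report that better optima tend to have larger basins; see \cite{FFS}, and \cite{TVO} for the NK model. The closest rigorous work that we know of is by Collevecchio, Mimun, Quattropani and Scarsini \cite{CMQS}. Their best response dynamics for random two-player potential games is the case $k=1$ of our iteration. They prove that the expected number of columns attracted by the optimum of rank $\lfloor\eps n\rfloor$ tends to $\exp\sqrt{1-2\eps}$ for $\eps<1/2$. This limit is bounded and decreases with the rank, in contrast with the behavior found here for $k\ge2$. The relation between $f$ and $\tau$ is the Legendre transform of the multifractal formalism \cite{HJKPS}, and $q_*$ plays the part of the freezing point of the random energy model \cite{Der}.

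\subsubsection{Algorithms}
The theorem of \cite{GL} on LAS implies that the probability in Theorem~\ref{thm:restart}(a) tends to zero. We identify its exponent for a typical fixed matrix. The same paper gives a different procedure, which adds one line at a time and reaches $\frac43h$ for large $k$. Bhamidi, Gamarnik and Gong \cite{BGG} prove this optimal among online algorithms as $k\to\infty$. That procedure also produces a staircase, with profile $s^{-1/2}$. For the statistical physics of the problem see \cite{EKPZ}. As $k$ is fixed here, we make no claim about computational hardness.

\subsubsection{Methods}
Lemma~\ref{lem:reg} adapts an idea from the smoothed analysis of local search \cite{ER,ABPW}: many consecutive improvements are unlikely all to be tiny. Section~\ref{sec:con} uses Gaussian versions of extension counts \cite{Spe} and of the second moment method for small subgraphs \cite{Bol}. We also use Harris's inequality \cite{Har}, by which an increasing and a decreasing event are negatively correlated under a product measure.

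\subsubsection{Open questions}
We do not identify the subpolynomial factors. In particular, we do not decide which of the balanced listings occurs in Theorem~\ref{thm:str}(a). It would also be interesting to know whether the last column of the table remains valid when $k$ grows with $n$.

\section{Preliminary Results}\label{sec:pre}

All estimates are for sufficiently large $n$. Constants may depend on $k$.

\subsection{Every run is short}
Define $\theta$ and $T$ by
\[
\bar\Phi(\theta/\sqrt k)=(\log n)^2/n,\qquad T=\lceil(\log n)^{k(k+7)}\rceil .
\]
Then $\theta=(k+o(1))h$ and $T=n^{o(1)}$. Call a run \emph{regular} if it contains at most $T$ distinct sets and $w(v,S_t)\ge\theta$ for all $t$ and all $v\in S_{t+1}$. Let $\cG$ be the event that the runs from all $\binom nk$ starts are regular.

\begin{lem}\label{lem:reg}
$\pr(\cG)\to1$.
\end{lem}

\begin{proof}
For each of the at most $2n^k$ sets $S$, the number of lines $v$ with $w(v,S)\ge\theta$ is binomial with mean $(\log n)^2$. It is less than $k$ with probability at most $e^{-(\log n)^2/2}$. Hence whp $w(v,S)\ge\theta$ for all $S$ and all $v\in F(S)$. Also, whp all entries are at most $3\sqrt{\log n}$ in absolute value. Assume both events.

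Put $\delta=(\log n)^{-k-5}$ and $L=\lceil\log n\rceil$. Suppose that in some run $\sigma_b-\sigma_a\le\delta$, while $S_a\cup\dots\cup S_{b+1}$ has at least $2k+L$ lines. List $S_a\cup S_{a+1}$, followed by the next $L$ lines to appear. Let $v$ be one of these $L$ lines, appearing first in $S_{t+1}$, where $a<t\le b$. Let $u$ minimize $w(u,S_t)$ over $S_{t-1}$. Since $v$ displaces a member of $S_{t-1}$, we have $w(v,S_t)\ge w(u,S_t)$. Since $S_{t+1}$ is at least as good as $S_{t-1}$ with $u$ replaced by $v$, we have $w(v,S_t)-w(u,S_t)\le\sigma_t-\sigma_{t-1}\le\delta$. Thus for each of the last $L$ lines $v$ there are a $k$-set $S$ and a line $u$, all earlier in the list, with
\[
w(v,S)\in[w(u,S),\,w(u,S)+\delta]\cap[\theta,\infty).
\]
The $\mathrm N(0,k)$ density is at most $(\log n)^3/n$ on $[\theta,\infty)$. For a fixed list, reveal in turn the entries between each line and its predecessors. A union bound shows that such a list exists with probability at most
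\[
(2n)^{2k+L}\big((2k+L)^{k+1}\delta(\log n)^3/n\big)^L=(2n)^{2k}\big(O(1/\log n)\big)^L\to0.
\]
Finally, cut the range of $\sigma_t$ into $O(\sqrt{\log n}/\delta)$ intervals of length $\delta$. Whp each accounts for fewer than $2k+L$ lines of any run. So every run visits at most $(\log n)^{k+7}$ lines and contains at most $T$ distinct sets.
\end{proof}

\subsection{The probability of visiting given lines}
Order the lines visited by a run according to their first appearance, breaking ties by index. If $v$ first appears in $S_{t+1}$, put $S(v)=S_t$. If $v\in S_1$, put $S(v)=\emptyset$. For a set $U$ of at most $k$ lines opposite to $v$, let
\[
\psi(v,U):=\pr\big(w(v,U)+\sqrt{k-|U|}\,Z\ge\theta\ \big|\ \vW\big),
\]
where $Z$ is an independent standard Gaussian.

\begin{lem}\label{lem:visit}
Fix a set $K$ of lines, distinct lines $v_1,\dots,v_r\in K$, and sets $U_i\subseteq K$ of at most $k$ lines opposite to $v_i$. Let $E$ be the event that the run from an independent uniform start $J$ is regular, visits $v_1,\dots,v_r$ in this order, and has $S(v_i)\cap K=U_i$ for all $i$. Let $D$ be an event, determined by $\vW$, that is decreasing in each entry outside $\vW_K$. Then
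\[
\pr(E\cap D\mid\vW_K)\le(k+1)\,T^r\,\pr(D\mid\vW_K)\prod_{i=1}^r\psi(v_i,U_i).
\]
\end{lem}

\begin{proof}
On $E$, the listed lines that lie in $J$ are $v_1,\dots,v_a$ for some $0\le a\le k$, and $U_1=\dots=U_a=\emptyset$. For given $a$, the start has this form with probability at most $(k/n)^a\le\prod_{i\le a}\psi(v_i,\emptyset)$. Fix such a start, and condition on $\vW_K$.

For $i>a$, consider the run from $J$ in the matrix with $v_i,\dots,v_r$ deleted. Let $E_i$ be the event that one of its first $T$ sets, say $S$, is opposite to $v_i$ and satisfies $S\cap K=U_i$ and $w(v_i,S)\ge\theta$. On $E$ this run agrees with the original run until just before $v_i$ first appears. That happens by time $T$, because no new set appears once a set has been repeated. Hence $E\subseteq\bigcap_{i>a}E_i$.

Let $X_i$ be the vector of entries between $v_i$ and the lines outside $K$. Condition on all entries except $X_i$. This determines $E_{a+1},\dots,E_{i-1}$ and the run used to define $E_i$. The event $E_i$ is then increasing in $X_i$ and has probability at most $T\psi(v_i,U_i)$, while $D$ is decreasing. Harris's inequality gives
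\[
\pr(E_{a+1}\cap\dots\cap E_i\cap D\mid\vW_K)\le T\psi(v_i,U_i)\,\pr(E_{a+1}\cap\dots\cap E_{i-1}\cap D\mid\vW_K).
\]
Apply this for $i=r,r-1,\dots,a+1$, and sum over $a$.
\end{proof}

A run visits every line of its output. Taking $K=\lambda$, and $D$ the whole space, we obtain for each block $\lambda$
\begin{equation}\label{eq:first}
\E\big[\ind_\cG\,\pi(\lambda)\mid\vW_\lambda\big]\le n^{o(1)}\sum\ \prod_{i=1}^{2k}\psi(v_i,U_i).
\end{equation}
The sum has boundedly many terms. It runs over the listings of $\lambda$ and the choices of sets $U_i$ of earlier lines opposite to $v_i$.

\subsection{A combinatorial estimate}
Given a listing of a block, let $d_i$ be the number of lines that precede $v_i$ and are opposite to it. For a balanced listing, $d_i=\lfloor i/2\rfloor$.

\begin{lem}\label{lem:conv}
If $g$ is convex on $[0,1]$, then $\sum_ig(d_i/k)\ge\br g$ for every listing. If $g$ is strictly convex, equality holds only for balanced listings.
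\end{lem}

\begin{proof}
Number the rows $1,\dots,k$ in their order of appearance, and likewise the columns. Put $\Delta_j=g(j/k)-g((j-1)/k)$. The sum equals $2kg(0)$ plus one term for each pair (row $a$, column $b$). This term is $\Delta_a$ if the row comes first and $\Delta_b$ otherwise, so it is at least $\Delta_{\min(a,b)}$. The line with the smaller number comes first in every pair with $a\ne b$ exactly when the listing is balanced.
\end{proof}

\subsection{A family of profiles}
For a function $y\ge1$ on $[0,1]$, put
\[
\phi(y):=\br{\frac{(1-sy)_+^2}{1-s}},\qquad\chi(y):=2k-\br{sy^2},
\]
where the fraction is $0$ at $s=1$. Note that $\phi(\sqrt2)=\rho_k$. For $m\ge0$ and $\kappa>0$ define
\begin{equation}\label{eq:xyg}
x(s)=\frac{(1-ms)_+}{1-s+\kappa s},\qquad y(s)=m+\kappa x(s),\qquad g(s)=\frac{(1-ms)_+^2}{1-s+\kappa s}.
\end{equation}
Let $\bar s=1/\max(1,m)$. For $s>\bar s$ we have $x=0$ and $y=m$. For $s\le\bar s$,
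\begin{equation}\label{eq:id}
sy+(1-s)x=1,\qquad y=1+(m+\kappa-1)\frac{1-s}{1-s+\kappa s}.
\end{equation}

\begin{lem}\label{lem:prof}
Suppose that $m+\kappa\ge1$.
\begin{enumerate}[\upshape(a)]
\item The function $y$ is non-increasing, at least $1$, and constant on $[\bar s,1]$. Moreover $sy(s)<1$ for $s<\bar s$, and $\phi(y)=\br{(1-s)x^2}$.
\item The function $g$ is convex and non-increasing.
\item If $m=0$ or $\kappa\le1$, then $\{s:sy(s)^2\ge1\}$ is an interval containing $1$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) follows from \eqref{eq:id}. For (b), the map $(a,b)\mapsto a_+^2/b$ is convex for $b>0$, and $g'=-x(m+y-x)\le0$ because $x\le1\le y$.

For (c) with $m=0$, the condition reads $\kappa\sqrt s-(1-s+\kappa s)\ge0$. The left side is concave and vanishes at $s=1$. If $\kappa\le1$, then \eqref{eq:id} shows that $y(s)-s^{-1/2}$ is concave on $(0,\bar s]$. It is non-negative on $[\bar s,1]$, where $sy\ge1$ and $y\ge1$.
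\end{proof}

The profile $y_q$ is the case $m=0$, $\kappa=q$. By \eqref{eq:tau},
\begin{equation}\label{eq:yq}
\phi(y_q)=\tau'(q),\qquad\chi(y_q)=q\tau'(q)-\tau(q).
\end{equation}

\section{Construction of Large Basins}\label{sec:con}

In this section $y_j$ stands for $y(j/k)$. Call $y$ \emph{admissible} if $y_1\ge\dots\ge y_k>1$ and there is $\ell\in\{1,\dots,k\}$ with
\[
jy_j<k\ \text{ for }j<\ell,\qquad \ell y_\ell>k,\qquad y_\ell=\dots=y_k.
\]
A \emph{standard} listing consists of one column, then two rows, then two columns, and so on, ending with a single line. It is balanced.

\subsection{The basin of a given staircase}

\begin{prop}\label{prop:feed}
Let $y$ be admissible and $\eps>0$. There are $\eta,c>0$ with the following property. Fix a block $\lambda$ with a standard listing, and condition on values of $\vW_\lambda$ that satisfy \eqref{eq:stair} with $\delta=\eta$. Then $\pi(\lambda)\ge n^{-\phi(y)-\eps}$ with conditional probability at least $1-n^{-c}$.
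\end{prop}

\begin{proof}
We build many runs backwards from $\lambda$. For $1\le j<k$ put
\[
x_j=\frac{(k-jy_j)_+}{k-j}\in[0,1).
\]
Let $\gamma>0$ be small in terms of $y$ and $\eps$, and let $\eta=\gamma/(4k)$.

\smallskip\noindent{\bf Step 1: the intended runs.}
Let $C_j=\{v_i:\lfloor i/2\rfloor=j\}$, and let $P_j=C_{j-1}\cup C_{j-3}\cup\cdots$ be the set of the $j$ earlier lines opposite to $C_j$. For $1\le j\le\ell$, let $H_j$ be a set of $k-j$ lines of the same type as $P_j$, where the $H_j$ are disjoint from each other and from $\lambda$. Put
\[
S_j=P_j\cup H_j\qquad(1\le j\le\ell).
\]
Let $S_{\ell+1}=S_{\ell+3}$ be the side of $\lambda$ opposite to $S_\ell$, and let $S_{\ell+2}$ be its other side.

We give a \emph{target}, in units of $h$, to each entry between two lines of $K=\lambda\cup\bigcup_jH_j$.
\begin{itemize}
\item Between $C_j$ and $P_j$ the target is $y_j$.
\item For $j<\ell$, the target is $x_j+\gamma$ between $H_j$ and $C_j$, and $1+\gamma$ between $H_j$ and $S_{j+1}\setminus C_j$.
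\item Between $H_\ell$ and $P_{\ell-1}$ the target is $1+\gamma$.
\item All remaining targets are $0$.
\end{itemize}
These rules concern disjoint sets of entries. We claim that for $1\le j\le\ell+2$, the targets between a line $v\in K$ and $S_j$ add up to at least $k+\gamma$ if $v\in S_{j+1}$, and to at most $k$ if $v$ is any other line of $K$ opposite to $S_j$.

Suppose first that $v\in S_{j+1}$. If $j<\ell$ and $v\in C_j$, the sum is $jy_j+(k-j)(x_j+\gamma)=k+(k-j)\gamma$. If $j<\ell$ and $v\in P_{j-1}\cup H_{j+1}$, all $k$ targets are at least $1+\gamma$. If $j\ge\ell$, then $v\in\lambda$ and $S_j$ contains at least $\ell$ lines of $\lambda$, so the sum is at least $\ell y_\ell\ge k+\gamma$.

Suppose next that $v\notin S_{j+1}$. If $v\in\lambda$, then $j<\ell$ and $v\in C_i$ with $i>j$, and the sum is $jy_i\le jy_j<k$. Otherwise $v\in H_i$, with $i<j$ or $i>j+1$, and all its targets are at most $1+\gamma$. If $i<j$, then $S_j$ contains $C_i$, where the target is at most $x_i+\gamma$. If $i>j+1$, then $S_j$ contains the non-empty set $H_j$, where the target is $0$. In both cases the sum is at most $k-1+\max_ix_i+k\gamma\le k$. This proves the claim.

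\smallskip\noindent{\bf Step 2: counting candidates.}
Call $(H_1,\dots,H_\ell)$ a \emph{candidate} if every entry with a non-zero target $a$ is within $\eta h$ of $ah$. Choose the sets in the order $H_\ell,H_{\ell-1},\dots,H_1$. An unused line meets the requirements of the second or third rule for membership in $H_j$ with a probability $p_j$ that satisfies
\[
np_j=n^{2(1-x_j^2)/k+O(\gamma)}\quad(j<\ell),\qquad np_\ell=n^{(k-\ell+1)/k+O(\gamma)}.
\]
These are positive powers of $n$. For each fixed value of $S_{j+1}$, the number of eligible lines outside $\lambda$ is binomial. By Chernoff's inequality and a union bound, with probability $1-O(1/n)$ this number is $(1+o(1))np_j$ for all $j$ and all possible $S_{j+1}$. Only boundedly many lines are excluded for having been used already. The number of candidates is then $(1+o(1))M$, where
\[
M=\prod_{j\le\ell}\frac{(np_j)^{k-j}}{(k-j)!}.
\]
The expected number of candidates is at most $M$. Since $x_j=0$ for $j\ge\ell$, and $(k-\ell)(k-\ell+1)=2\sum_{j=\ell}^{k-1}(k-j)$,
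\[
\frac{\log M}{\log n}=2\sum_{j=1}^{k-1}\Big(1-\frac jk\Big)(1-x_j^2)+O(\gamma)=k-\phi(y)+O(\gamma).
\]

\smallskip\noindent{\bf Step 3: most candidates are runs.}
Say that a candidate \emph{fails} if an entry with target $0$ exceeds $\eta h$ in absolute value, or if $w(v,S_j)\ge(k+\gamma/2)h$ for some $v\notin K$ and some $j\le\ell+2$. Failure is independent of being a candidate. Its probability is
\[
O\big(n^{-\eta^2/k}+n^{1-(1+\gamma/2k)^2}\big)\le n^{-2c}
\]
for some $c\in(0,1/2)$. By Step 2 and Markov's inequality, with probability at least $1-n^{-c}$ there are at least $M/2$ candidates that do not fail.

For such a candidate, each sum considered in Step 1 is within $\gamma h/4$ of its target. Hence $F(S_j)=S_{j+1}$ for all $j\le\ell+2$, and the start $S_1$ has output $\lambda$. A start determines its run, so different candidates of this kind have different starts. Thus $\pi(\lambda)\ge Mn^{-k}/2$, which suffices if $\gamma$ is small.
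\end{proof}

\subsection{Existence of staircases}

\begin{prop}\label{prop:exist}
Let $y$ be given by \eqref{eq:xyg}, where $m+\kappa\ge1$ and either $m=0$ or $\kappa\le1$. Suppose that $\chi(y)\ge0$, and let $\eps>0$. Then whp at least $n^{\chi(y)-\eps}$ blocks are $(y,\eps)$-staircases with $\pi(\lambda)\ge n^{-\phi(y)-\eps}$.
\end{prop}

\begin{proof}
For a set $U\subseteq\{1,\dots,2k\}$ of positions in a standard listing, put
\[
e_y(U)=|U|-\frac1k\sum y_{\lfloor i/2\rfloor}^2,
\]
where the sum is over pairs $i'<i$ of opposite positions in $U$. We first show that $e_y\ge0$.

Along the initial segments $\{1,\dots,i\}$, the increments of $e_y$ are $1-sy(s)^2$ at $s=\lfloor i/2\rfloor/k$. By Lemma~\ref{lem:prof}(c) they are first positive and then non-positive. Their total is $\chi(y)\ge0$, so $e_y\ge0$ on initial segments.

Now let $U$ be a non-empty minimizer of $e_y$. As $y$ is non-increasing, we may assume that $U$ consists of the first few row positions and the first few column positions. Let $i=\max U$ and $j=\lfloor i/2\rfloor$. Then $U$ has $i-j\ge j$ positions of the same type as $i$, and $a\le j$ opposite ones. Deleting $i$ does not lower $e_y$, so $ay_j^2\ge k$. If $a<j$, the next opposite position precedes $i$, and adding it changes $e_y$ by at most $1-jy_j^2/k<0$. This is impossible. So $a=j$ and $U$ is an initial segment, which proves that $e_y\ge0$.

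Let $z=(1-\delta)y+2^{1/4}\delta$, with $\delta>0$ small and such that $z(1)$ is irrational. By Lemma~\ref{lem:prof}(a), $z$ is admissible. If $U\ne\emptyset$ has $a$ rows and $b$ columns, the constant profile $2^{1/4}$ gives it the value $a+b-\sqrt2\,ab/k>0$. Since $e_y(U)$ is concave in $y$, it follows that $e_z(U)>0$.

Let $X$ count the blocks with standard listings that satisfy \eqref{eq:stair} for $z$ with a small tolerance $\eta$. The requirements on the entries within a set $U$ of positions hold with probability $p_U\ge n^{e_z(U)-|U|+o(1)}$. In particular $\E X\ge n^{\chi(z)+o(1)}$. Classify pairs of listings by the set $U$ of positions in the second that hold lines of the first. This gives
\[
\frac{\var X}{(\E X)^2}\le O(1)\sum_{U\ne\emptyset}\frac{n^{-|U|}}{p_U}\le\sum_{U\ne\emptyset}n^{-e_z(U)+o(1)}\to0.
\]
So $X\ge\E X/2$ whp. By Proposition~\ref{prop:feed} and Markov's inequality, whp all but $o(\E X)$ of the listings counted belong to blocks with $\pi(\lambda)\ge n^{-\phi(z)-\eps/2}$. A block has boundedly many listings, and $\phi$ and $\chi$ are continuous. Taking $\delta$ and then $\eta$ small completes the proof.
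\end{proof}

\section{Proof for the Global Optimum}\label{sec:glob}

\begin{proof}[Proof of Theorem~\ref{thm:glob}]
Let $N=\binom nk^2$, $a_N=\sqrt{2\log N}$ and $b_N=a_N-\log(4\pi\log N)/(2a_N)$. By \cite[Theorem~2.1(a),(c)]{BDN}, the variable $a_N(k\avg(\lambda^*)-b_N)$ converges in distribution, and so does the matrix obtained from $\vW_{\lambda^*}$ by subtracting its average from each entry.

For $\eta>0$, let $\cB$ be the family of blocks with $k\avg(\lambda)\ge b_N-1$ and with all entries within $\eta h$ of $\sqrt2h$. Since $b_N/k\sim\sqrt2h$, we have $\lambda^*\in\cB$ whp. Moreover
\[
\E|\cB|\le N\bar\Phi(b_N-1)=n^{o(1)}.
\]

The constant profile $\sqrt2$ is admissible, with $\ell=\lceil k/\sqrt2\rceil$. Fix $\eps>0$ and take $\eta$ small. By Proposition~\ref{prop:feed}, the expected number of $\lambda\in\cB$ with $\pi(\lambda)<n^{-\rho_k-\eps}$ is at most $n^{-c+o(1)}$. This proves the lower bound.

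For the upper bound, let $m=\sqrt2+\eta$ and $g(s)=(1-ms)_+^2/(1-s)$, with $g(1)=0$. This function is the limit of the one in \eqref{eq:xyg} as $\kappa\to0$, so it is convex and non-increasing. If $\lambda\in\cB$, the Gaussian tail bound gives $\psi(v_i,U_i)\le n^{-g(|U_i|/k)+o(1)}$ in \eqref{eq:first}. Since $|U_i|\le d_i$, Lemma~\ref{lem:conv} yields
\[
\E\Big[\ind_\cG\sum_{\lambda\in\cB}\pi(\lambda)\Big]\le n^{-\br g+o(1)}.
\]
As $\eta\to0$ we have $\br g\to\rho_k$. Markov's inequality and Lemma~\ref{lem:reg} finish the proof.
\end{proof}

\section{Counting and Structure Theorems for Large Basins}\label{sec:up}

Let $V$ be a \emph{visited block} of the run from $J$. By this we mean any set of $k$ rows and $k$ columns that appear in the run, not necessarily at the same time. List $V$ in order of first appearance, and put
\[
V^\circ=\{v_i:d_i<k\},\qquad\Psi_J(V)=\prod_{v\in V^\circ}\psi\big(v,S(v)\cap V\big),\qquad A(J)=\max_V\Psi_J(V).
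\]
We call $A(J)$ the \emph{weight} of the start $J$.

\subsection{Starts of small weight do not form large basins}

\begin{prop}\label{prop:light}
Fix $b,\eps>0$. Let $\pi_b(\lambda)$ be the fraction of all starts that have output $\lambda$ and weight at most $n^{-b}$. Then whp $\max_\lambda\pi_b(\lambda)\le n^{-b+\eps}$.
\end{prop}

\begin{proof}
Take independent uniform starts $J_0,J_1,\dots$. Let $Q_r$ be the event that $J_0,\dots,J_r$ all have regular runs, weights at most $n^{-b}$, and the same output. We claim that for fixed $r\ge1$,
\begin{equation}\label{eq:Q}
\pr(Q_r)\le n^{-b+o(1)}\pr(Q_{r-1}).
\end{equation}

Fix the values of $J_0,\dots,J_{r-1}$. Fix also possible sequences of sets for their runs, each with at most $T$ distinct terms. Let $K$ be the set of lines in these sequences, so that $|K|\le rkT$, and let $D$ be the event that the sequences are the actual runs. Then $D$ is an intersection of events $\{F(S)=S'\}$ with $S,S'\subseteq K$. Lowering an entry outside $\vW_K$ can only weaken a competitor of $S'$, so $D$ is decreasing in these entries. On $D$, the event $Q_{r-1}$ coincides with an event $D'$ determined by $\vW_K$.

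On $D\cap Q_r$, the run from $J_r$ has its output in $K$. Let $V$ consist of the first $k$ rows of $K$ and the first $k$ columns of $K$ that this run visits. If $v\in V^\circ$, some opposite line of $V$ comes after $v$. Hence every opposite line of $K$ visited before $v$ belongs to $V$, and
\[
S(v)\cap K=S(v)\cap V\qquad(v\in V^\circ).
\]
So the event $E$ of Lemma~\ref{lem:visit} occurs for the list $V^\circ$ and sets $U_v\subseteq V$ with $\prod_{v\in V^\circ}\psi(v,U_v)\le n^{-b}$. This last condition is determined by $\vW_K$, and there are $O(|K|^{2k})=n^{o(1)}$ choices of the list and the sets. The lemma gives
\[
\pr(D\cap Q_r\mid\vW_K)\le n^{-b+o(1)}\,\ind_{D'}\pr(D\mid\vW_K),
\]
uniformly in the sequences. Taking expectations, summing over the sequences and averaging over $J_0,\dots,J_{r-1}$ proves \eqref{eq:Q}.

It follows that
\[
\E\Big[\ind_\cG\sum_\lambda\pi_b(\lambda)^{r+1}\Big]\le\pr(Q_r)\le n^{-rb+o(1)}.
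\]
Therefore $\pr(\cG,\ \max\pi_b>n^{-b+\eps})\le n^{b-(r+1)\eps+o(1)}$. Choose $r>b/\eps$.
\end{proof}

\subsection{Runs of large weight}
Fix $q>1$ and $\delta>0$. Call a visited block $V$ \emph{typical} if the following conditions hold.
\begin{enumerate}[\upshape(i)]
\item Its listing is balanced, so that $V^\circ=\{v_1,\dots,v_{2k-1}\}$. For each $v\in V^\circ$, the set $S(v)$ contains all earlier lines of $V$ opposite to $v$.
\item The entries between two lines of $V^\circ$ satisfy \eqref{eq:stair} with $y=y_q$.
\item Every other entry between two lines visited by the run is at most $(1+\delta)h$.
\end{enumerate}

\begin{prop}\label{prop:tilt}
For a uniform start $J$,
\[
\E\Big[\ind_\cG\sum_V\Psi_J(V)^{q-1}\Big]\le n^{-\tau(q)+o(1)},
\]
where the sum is over visited blocks. If it is restricted to those that are not typical, the bound improves to $n^{-\tau(q)-c}$ for some $c=c(k,q,\delta)>0$.
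\end{prop}

\begin{proof}
A \emph{pattern} consists of an ordered set $K$ of at most $2k+2$ lines, a block $V\subseteq K$, and for each $v\in K$ a set $U_v\subseteq K$ of at most $k$ earlier opposite lines. The run \emph{follows} the pattern if it visits $K$ in this order and $S(v)\cap K=U_v$ for all $v\in K$. Up to relabeling of rows and columns there are boundedly many shapes of patterns, and each shape has at most $n^{|K|}$ instances.

Let $D'$ be any event determined by $\vW_K$. By Lemma~\ref{lem:visit}, the expectation of $\ind_{\cG\cap D'}\Psi_J(V)^{q-1}$ on the event that a given pattern is followed is at most
\begin{equation}\label{eq:pat}
n^{o(1)}\E\Big[\ind_{D'}\prod_{v\in K}\psi(v,U_v)\prod_{v\in V^\circ}\psi(v,U_v\cap V)^{q-1}\Big].
\end{equation}
Put $s_v=|U_v\cap V|/k$ for $v\in V^\circ$, and $s_v=1$ for the other $v\in K$. Let
\[
\xi_v=\frac h{1-s_v+qs_v}\le h.
\]
Bound each factor in \eqref{eq:pat} by Chernoff's inequality,
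\[
\psi(v,U)\le\exp\big\{\xi_v(w(v,U)-\theta)+\xi_v^2(k-|U|)/2\big\}.
\]
An entry can occur only in the factors belonging to the later of its two lines. The product of the bounds is therefore a constant times the density, with respect to the law of $\vW_K$, of a law $\tilde\pr$ under which the entries are independent Gaussians of variance one. The mean is $q\xi_v=y_q(s_v)h$ between $v\in V^\circ$ and $U_v\cap V$. It is $\xi_v$ for the other entries between a line $v$ and $U_v$, and $0$ elsewhere.

The constant is a product over lines. A line $v\in V^\circ$ contributes
\[
\exp\big\{-q\xi_v\theta+qk\xi_v^2(1-s_v+qs_v)/2\big\}=n^{-y_q(s_v)+o(1)},
\]
and every other line contributes $\exp\{-h\theta+kh^2/2\}=n^{-1+o(1)}$. Since $y_q(1)=1$, the sum of \eqref{eq:pat} over all patterns of one shape, with corresponding events $D'$, is at most
\begin{equation}\label{eq:shape}
n^{2k-\sum_{v\in V}y_q(s_v)+o(1)}\ \tilde\pr(D').
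\end{equation}

The function $y_q$ is strictly decreasing and strictly convex, and $s_{v_i}\le d_i/k$. By Lemma~\ref{lem:conv},
\[
\sum_{v\in V}y_q(s_v)\ge\br{y_q}=\tau(q)+2k,
\]
with equality only for shapes that satisfy (i). Taking $K=V$, and $D'$ the whole space, proves the first assertion. It also gives the improved bound for blocks that violate (i).

Now consider shapes that satisfy (i). Under $\tilde\pr$, the entries between lines of $V^\circ$ are centered at the values in (ii), and all other entries have mean at most $h$. A violation of (ii) is witnessed by a pattern with $K=V$. A violation of (iii) is witnessed by a pattern in which $K$ consists of $V$ and the two lines of the offending entry. In both cases $\tilde\pr(D')=O(n^{-\delta^2/k})$ for the event $D'$ that the violation occurs, and \eqref{eq:shape} completes the proof.
\end{proof}

A visited block need not be the output. The next lemma shows that a typical one differs from it in at most one line.

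\begin{lem}\label{lem:trap}
Let $q>1$, and let $\delta$ be small in terms of $k$ and $q$. If a regular run has a typical visited block, then its output is a $(y_q,k\delta)$-staircase.
\end{lem}

\begin{proof}
Let $V$ be typical and put $\bar y=y_q(1-1/k)>1$. Entries between lines of $V^\circ$ are at least $(\bar y-\delta)h$. If $u\in S_{t+1}\setminus V^\circ$, then $w(u,S_t)\ge\theta\ge(k-\delta)h$, and so (iii) gives
\begin{equation}\label{eq:helper}
(1-k\delta)h\le w_{uv}\le(1+\delta)h\qquad\text{for all }v\in S_t.
\end{equation}

Suppose that $S_t$ and $S_{t+1}$ both meet $V^\circ$, and let $v\in S_t\cap V^\circ$. For small $\delta$,
\[
w(v,S_{t+1})\ge\big(\bar y-\delta+(k-1)(1-k\delta)\big)h>k(1+\delta)h.
\]
If $v\notin S_{t+2}$, then $S_{t+2}$ contains a line outside $V^\circ$. By (iii), that line has sum at most $k(1+\delta)h$ over $S_{t+1}$, which contradicts $S_{t+2}=F(S_{t+1})$. Hence $S_t\cap V^\circ\subseteq S_{t+2}$.

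Let $v_2$ first appear in $S_{t_0+1}$. By (i) we have $v_1\in S_{t_0}$, so by induction the last paragraph applies to all $t\ge t_0$. Every line of $V^\circ$ appears at some time $t\ge t_0$ and is never dropped afterwards. The output thus consists of $V^\circ$ and one more line, which we list last. By \eqref{eq:helper}, its entries in the output are within $k\delta h$ of $h=y_q(1)h$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:count} and~\ref{thm:str}}
Fix $q>1$, $b>0$, $\eps>0$ and a small $\delta>0$. By Proposition~\ref{prop:light}, whp $\pi_{b+2\eps}(\lambda)\le n^{-b}/2$ for all $\lambda$. Each basin counted by $B_n(b)$ then contains at least $\frac12n^{-b}\binom nk$ starts of weight greater than $n^{-b-2\eps}$. By Proposition~\ref{prop:tilt} and Markov's inequality, whp
\[
\tfrac12B_n(b)\,n^{-b}\,n^{-(q-1)(b+2\eps)}\le\binom nk^{-1}\sum_J\sum_V\Psi_J(V)^{q-1}\le n^{-\tau(q)+\eps}.
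\]
Let $B_n'(b)$ count the blocks with $\pi(\lambda)\ge n^{-b}$ that are not $(y_q,k\delta)$-staircases. On $\cG$, Lemma~\ref{lem:trap} shows that no run ending in such a block has a typical visited block. The same argument therefore applies to $B_n'(b)$ with the improved bound. So whp
\begin{equation}\label{eq:upper}
B_n(b)\le n^{qb-\tau(q)+2q\eps},\qquad B_n'(b)\le n^{qb-\tau(q)-c+2q\eps},
\end{equation}
where $c>0$ does not depend on $b$ or $\eps$.

In the other direction, Proposition~\ref{prop:exist} and \eqref{eq:yq} show that for every $b\in[\beta_k,k]$ and $\eps>0$, whp
\begin{equation}\label{eq:lower}
B_n(b+\eps)\ge n^{f(b)-\eps}.
\end{equation}

For $b\in(\beta_k,k)$, take $q=q(b)$ in \eqref{eq:upper}. Together with \eqref{eq:lower} and the continuity of $f$, this proves part (b) of both theorems.

Now take $q=q_*$, so that $qb-\tau(q)=q_*(b-\beta_k)$. If $b<\beta_k$, then \eqref{eq:upper} gives $B_n(b)=0$ whp. If $b>\beta_k$, then \eqref{eq:lower} gives $B_n(b)>0$ whp. This proves Theorem~\ref{thm:count}(a). For $b=\beta_k+c/(2q_*)$ we have whp both $B_n(b)>0$ and $B_n'(b)=0$, which proves Theorem~\ref{thm:str}(a). \qed

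\subsection{The largest basin versus that of the global optimum}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
For $s<1$, the Cauchy--Schwarz inequality gives
\[
1\le\big((1-\sqrt2s)_++\sqrt2s\big)^2\le\Big(\frac{(1-\sqrt2s)_+^2}{1-s}+\frac{2s}q\Big)(1-s+qs).
\]
The first factor on the right is thus at least $y_q(s)/q$. At $s=1$ it equals $y_q(1)/q+1/q$. Summing, we get $\rho_k\ge(\tau(q)+1)/q$, and we take $q=q_*$. Next, $(1-\sqrt2s)_+\le1-s$, strictly at $s=1/k$, so $\rho_k<\br{1-s}=k$. The count follows from Theorems~\ref{thm:glob} and~\ref{thm:count}(b) and the continuity of $f$.
\end{proof}

\section{Restart Asymptotics}\label{sec:restart}

\begin{proof}[Proof of Theorem~\ref{thm:restart}(a)]
We use the notation \eqref{eq:xyg}.

\smallskip\noindent{\bf Step 1: the maximizer.}
We have $\br g\le2k^2+(1-m)_+^2/\kappa$ and
\[
m^2-2m\alpha+2=(\alpha-m)^2+2-\alpha^2\ge(1-m)_+^2.
\]
Hence $\Gamma_\alpha\le2k^2-(k-1)\big((\alpha-m)^2+2-\alpha^2\big)/\kappa$, and the maximum in \eqref{eq:R} is attained. As a finite supremum of affine functions of $\alpha$, the function $R_k$ is convex, and so continuous on $(1,\sqrt2)$.

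Put $\mu_1=\br{sy}/k$ and $\mu_2=\br{sy^2}/k$. From $\partial_mg=-2sx$, $\partial_\kappa g=-sx^2$ and $x=(y-m)/\kappa$ we obtain
\[
\partial_m\Gamma_\alpha=\frac{2k}\kappa(\alpha-\mu_1),\qquad
\partial_\kappa\Gamma_\alpha=\frac k{\kappa^2}\big(2-\mu_2-2m(\alpha-\mu_1)\big).
\]
If $m+\kappa\le1$, then $y\le1$ by \eqref{eq:id}, and $\partial_m\Gamma_\alpha>0$. So a maximizer has $m+\kappa>1$, and in particular $m>0$. It therefore satisfies
\begin{equation}\label{eq:kkt}
\mu_1=\alpha,\qquad\mu_2\le2,\qquad(1-\kappa)(2-\mu_2)=0.
\end{equation}
Since $g=(1-s)x^2+s(y-m)^2/\kappa$, these conditions imply
\begin{equation}\label{eq:dual}
\chi(y)=k(2-\mu_2)\ge0,\qquad\Gamma_\alpha(m,\kappa)=\phi(y)-\frac k\kappa(2-\mu_2)=\phi(y)-\chi(y).
\end{equation}

\smallskip\noindent{\bf Step 2: the lower bound.}
By Proposition~\ref{prop:exist}, \eqref{eq:kkt} and \eqref{eq:dual}, whp
\begin{equation}\label{eq:mass}
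\pi\{\lambda:\avg(\lambda)\ge(\alpha-\eps)h\}\ge n^{-\Gamma_\alpha(m,\kappa)-2\eps}.
\end{equation}
Apply this with $\alpha+\eps$ in place of $\alpha$, and use the continuity of $R_k$.

\smallskip\noindent{\bf Step 3: the upper bound.}
The entries of a fixed block have mean square above $(2+\eps)h^2$ with probability $n^{-(2+\eps)k+o(1)}$. So whp no block has this property. Let $D_\lambda$ be the event that $\lambda$ has average at least $\alpha h$ and mean square at most $(2+\eps)h^2$.

Let $(m,\kappa)$ be a maximizer, and let $\mathbb Q$ be the law under which the entries of $\vW_\lambda$ are independent $\mathrm N(mh,\kappa)$. Write these entries as $ah$. On $D_\lambda$, since $\kappa\le1$ and $m\ge0$,
\[
\frac{d\pr}{d\mathbb Q}=\kappa^{k^2/2}\,n^{-\frac1k\sum(a^2-(a-m)^2/\kappa)}\le n^{-2k+\frac k\kappa(m^2-2m\alpha+2)+k\eps/\kappa}.
\]
Under $\mathbb Q$ the factors of each product in \eqref{eq:first} are independent. With $s=|U_i|/k$,
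\[
\E_{\mathbb Q}\psi(v_i,U_i)=\bar\Phi\Big(\frac{\theta-ksmh}{\sqrt{k(1-s+\kappa s)}}\Big)\le n^{-g(s)+o(1)}.
\]
By Lemmas~\ref{lem:prof}(b) and~\ref{lem:conv}, the product of these expectations is at most $n^{-\br g+o(1)}$. Summing over at most $n^{2k}$ blocks gives
\[
\E\Big[\ind_\cG\sum_\lambda\pi(\lambda)\ind_{D_\lambda}\Big]\le n^{-R_k(\alpha)+k\eps/\kappa+o(1)}.
\]
Markov's inequality yields the upper bound. The assertion about the number of starts follows, since that number is geometric given $\vW$.

\smallskip\noindent{\bf Step 4: the explicit range.}
Let $\alpha\le(4k^2-1)/(3k^2)$. Take $\kappa=1$ and $m=3k^2(\alpha-1)/(k^2-1)\le1$, so that $y=1+m(1-s)$. From $\br{s^2}=(2k^2+1)/(3k)$ and $\br{s^3}=(k^2+1)/(2k)$ we get
\[
\mu_1=\alpha,\qquad\mu_2\le\frac{\br{s(2-s)^2}}k<\frac{11}6,\qquad\Gamma_\alpha(m,1)=\frac{3k^3(\alpha-1)^2}{k^2-1}.
\]
Thus \eqref{eq:kkt}, and with it \eqref{eq:mass}, holds for this pair. Comparing with Step 3 gives $R_k(\alpha-\eps)\le\Gamma_\alpha(m,1)+2\eps$. Letting $\eps\to0$ shows that $R_k(\alpha)\le\Gamma_\alpha(m,1)$. The reverse inequality holds by definition.
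\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:restart}(b)]
Let $p=\sum_\lambda\pi(\lambda)^2$. Every positive value of $\pi$ is at least $n^{-k}$. Group these values into boundedly many ranges $[n^{-b},n^{-b+\eps}]$ and apply \eqref{eq:upper} with $q=2$. This gives $p\le n^{-\tau(2)+O(\eps)}$ whp. Since $1<2<q_*$, Theorem~\ref{thm:count}(b) at $b=\tau'(2)$ gives the matching lower bound. Hence $p=n^{-\tau(2)+o_P(1)}$.

Given $\vW$, let $X$ be the number of pairs of equal outputs among $t$ starts. Then $\E X=\binom t2p$, and
\[
\var X\le\E X+t^3\sum_\lambda\pi(\lambda)^3\le\E X+(t^2p)^{3/2}.
\]
So $X=0$ whp if $t^2p\to0$, and $X>0$ whp if $t^2p\to\infty$.
\end{proof}

\end{document}
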